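# POINTWISE ACCURACY OF ACTIVE SUBSPACES COMPUTED FROM RANDOM GRADIENTS OF ANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a function $f$ of $m$ parameters, the problem is to find a low-dimensional subspace such that $f$ changes little when its argument is projected onto the subspace, and to bound this change at individual points. We assume that $f$ is holomorphic, with at most exponential growth, in a tube around $\mathbb R^m$. The tube is defined by an unknown seminorm in which a standard Gaussian vector has bounded mean.

We sample $n$ gradients at randomly shrunken Gaussian points, and project onto $k$ dominant eigenvectors of their second moment matrix. With probability at least $1-1/n$, the error everywhere in a Euclidean ball of fixed radius is at most $Cn^\epsilon(\widehat\lambda_{k+1}^{1/2}+n^{-\kappa})$. Here $\widehat\lambda_{k+1}$ is the first neglected computed eigenvalue, $\kappa\ge1/2$ measures the compressibility of the parameters, and $C$ depends neither on $m$ nor on an eigenvalue gap. In the worst case, no subspace of dimension $n$ has a better exponent than $\kappa$.

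Suppose the seminorm is $\|Ax\|_2$, where $A$ has singular values at most $j^{-\alpha}$. For $\alpha>1/2$, the span of the gradients has error $O(n^{-2\alpha+\epsilon})$ on balls, which doubles the exponent obtained by truncating $A$. Under every input distribution with bounded second moment matrix, its error is $O(n^{1-2\alpha+\epsilon})$ with any prescribed probability less than one. For $\alpha<1/2$, no algorithm can guarantee a small uniform error if the subspace dimension and the number of gradients are independent of $m$. As an application we bound pointwise relative errors for diffusion problems with log-Gaussian coefficients.

**Key words.** active subspaces, response surfaces, uniform approximation, randomized algorithms, Remez inequalities, Kolmogorov widths

**AMS subject classification.** 41A17, 41A46, 41A63, 60B20, 65C05, 65D15, 68W20

## 1. Introduction.

A response surface is an inexpensive substitute for a costly function $f:\mathbb R^m\to\mathbb R$. When $m$ is large, the surface is often built over an *active subspace* [5]. For parameters with density $\rho$, this is a dominant eigenspace of

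$$E=\int_{\mathbb R^m}\nabla f(x)\,\nabla f(x)^T\rho(x)\,dx,\tag{1.1}$$

and it is estimated from gradients at random points.

The theory of the method bounds the mean squared error of a conditional expectation. Computations often proceed differently. Holodnak, Ipsen and Smith [12] set the inactive variables to zero, interpolate the resulting slice of $f$, and judge the surface by its relative error at individual points. They observe mostly small errors, even outside the subspace, for a problem with 3495 parameters and only 100 sampled gradients. Their bounds do not cover this kind of error.

The quantity in question is

$$|f(x)-f(Px)|,\tag{1.2}$$

where $P$ is the orthogonal projector onto the computed subspace. A proper subspace has probability zero, and in high dimensions it lies far from typical points. Hence a mean squared bound does not by itself control (1.2). We show that analyticity, together with a small change in the sampling, closes this gap.

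### 1.1. Our contributions.

All upper bounds hold for the analytic functions in Assumptions 1.1, with constants independent of $m$.

1. *A pointwise bound* (Theorem 3.2). On a Euclidean ball of fixed radius, (1.2) is bounded, up to a factor $Cn^\epsilon$, by the square root of the first neglected computed eigenvalue plus a sampling term $n^{-\kappa}$. If the parameters are compressible, the sampling term decays faster than the Monte Carlo rate. In that case a power of the same bound holds, with prescribed probability, under every subgaussian input distribution.
2. *Optimality and a threshold* (Theorems 4.1 and 4.2). On balls, the span of $n$ random gradients has the best worst-case exponent of any $n$-dimensional subspace. For seminorms $\|Ax\|_2$ with singular values $j^{-\alpha}$, the exponent attainable from gradient evaluations is $2\alpha$ if $\alpha>1/2$, and zero if $\alpha<1/2$.
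3. *Relative error bounds* (Corollary 5.1) for diffusion problems with Hölder continuous log-Gaussian coefficients, such as the test problem in [12].

### 1.2. Outline.

Section 2 reviews existing bounds and shows that the matrix (1.1) cannot control pointwise errors. Section 3 contains the algorithm and the main bound, which is proved in Appendix A. The lower bounds in Section 4 are proved in Appendix B. Section 5 treats the diffusion problem, and Section 6 lists limitations and open questions.

### 1.3. Assumptions and Notation.

The Euclidean norm is $\|\cdot\|_2$, distances are Euclidean, and $\mathcal B_R\equiv\{x\in\mathbb R^m:\|x\|_2\le R\}$. All projectors are orthogonal. The vector $Z\in\mathbb R^m$ is standard Gaussian, and $\partial_vf\equiv v^T\nabla f$.

**Assumptions 1.1.** *There are a seminorm $\|\cdot\|_*$ on $\mathbb R^m$, and numbers $M\ge1$ and $0\le s\le t\le s+\frac12$, with the following properties.*

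1. *The function $f:\mathbb R^m\to\mathbb R$ extends holomorphically to the tube $\{x+iy:\|y\|_*<1\}$, where $|f(x+iy)|\le Me^{\|x\|_*}$.*
2. *$\mathbf E\|Z\|_*\le M$.*
3. *There are subspaces $\mathcal W_0\subset\mathcal W_1\subset\cdots$ with $\dim\mathcal W_l\le2^l$ and projectors $\Pi_l$, such that*
$$\mathbf E\|(I-\Pi_l)Z\|_*\le M2^{-sl},\qquad\|v\|_*\le2M2^{-tl}\|v\|_2\quad\text{for }v\perp\mathcal W_l.$$

We may take $\mathcal W_l=\mathbb R^m$ once $2^l\ge m$. For $s=t=0$, item 3 follows from item 2, see (A.1). Our algorithm uses none of the quantities in Assumptions 1.1. The exponents in the bounds are

$$\kappa\equiv s+t+\tfrac12,\qquad\beta\equiv\frac{2s}{2s+1}.$$

## 2. Review of error bounds for active subspaces.

We recall the bounds in mean square (Section 2.1) and related work on uniform errors (Section 2.2). Then we show why the sampling has to change (Section 2.3).

### 2.1. Mean squared error and sampling.

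Let $E$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_m$, and let $P$ project onto $k$ dominant eigenvectors. If $X$ has density $\rho$, then [5, 21]

$$\mathbf E\big[(f(X)-\mathbf E[f(X)\mid PX])^2\big]\le c_\rho\,(\lambda_{k+1}+\cdots+\lambda_m).$$

The constant $c_\rho$ comes from Poincaré inequalities for conditional distributions. It equals one for the standard Gaussian, but need not be finite in general [17].

The effect of sampling on the subspace is bounded in [6, 12, 13], under a global bound on $\nabla f$ and an eigenvalue gap. The gap is removed in [15]. These results estimate the error in the sampled matrix, which decays like $n^{-1/2}$.

### 2.2. Pointwise error.

A response surface $h$ over $\mathsf{range}(P)$ satisfies

$$|f(x)-h(Px)|\le|f(x)-f(Px)|+|f(Px)-h(Px)|.\tag{2.1}$$

The second term is the interpolation error inside the subspace, as measured in [12, Section 4.2]. A bound on the first term therefore converts accuracy inside the subspace into accuracy outside.

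Uniform bounds are known when $f$ depends on exactly $k$ linear combinations and satisfies a nondegeneracy condition [8], or when a matrix bound on all gradients is available [11]. Random training sets give uniformly accurate reduced bases for holomorphic maps on a cube, with many more samples than basis vectors [3].

For quadratic $f$, sampling gradients is the randomized range finder of [9]. Square summability is known to be the threshold for Gaussian information about an ellipsoid [10]. Our results are nonlinear counterparts of these two facts. A doubled convergence rate for parameter truncation is known for expected values [2], whereas the doubling below holds at individual points.

### 2.3. The standard matrix does not control pointwise errors.

**Example 2.1.** Let $\rho$ be the standard Gaussian density, write $x=(x_0,y)\in\mathbb R\times\mathbb R^p$, and set

$$f(x)=x_0\,(y^Ty/p-1)^2+4\,y^Ty/p.$$

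Assumptions 1.1 hold with $\|x\|_*=|x_0|+\|y\|_2/\sqrt p$, with $s=t=0$, and with $M$ independent of $p$. By symmetry $E=\operatorname{diag}(e_0,e_1I_p)$, where

$$e_0=12(p+4)/p^3\le60/p^2,\qquad64/p^2\le e_1=O(p^{-2}).$$

Thus $\mathsf{trace}(E)\to0$ as $p\to\infty$, and every proper active subspace omits the direction $x_0$. However, $f(x_0,0)=x_0$. Every response surface over such a subspace has error at least one somewhere in $\mathcal B_1$.

## 3. A pointwise bound.

The remedy for Example 2.1 is to multiply each Gaussian sample by a random factor. Algorithm 1 has the same cost as the usual method.

---

**Algorithm 1** Active subspace from gradients along random rays

**Input:** Gradient $\nabla f$, number of samples $n$

**Output:** Eigenvalues $\widehat\lambda_k$, projectors $P_k$

1. For $i=1:n$, sample $Z_i\sim\mathcal N(0,I)$ and $\tau_i\sim\mathcal U(0,1)$, all independently, and set $G(:,i)=\nabla f(\tau_iZ_i)$.
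2. Compute a thin SVD of $G$, with singular values $\sigma_1\ge\cdots\ge\sigma_r>0$.
3. Set $\widehat\lambda_k=\sigma_k^2/n$ for $1\le k\le r$, and $\widehat\lambda_{r+1}=0$.
4. For $0\le k\le r$, let $P_k$ project onto the leading $k$ left singular vectors.

---

The nonzero $\widehat\lambda_k$ are eigenvalues of $\widehat E\equiv GG^T/n$. The points at which the response surface is later used need not be Gaussian.

**Definition 3.1.** *A random vector $X\in\mathbb R^m$ is $K$-admissible if every projector $B$ satisfies*

$$\mathbf E\|BX\|_2\le K\sqrt{\mathsf{rank}(B)},\qquad\mathbf E\|BX\|_*\le K\,\mathbf E\|BZ\|_*.$$

There are two main examples. Neither requires a density or independent components.

1. Let $X$ be subgaussian, that is, $\mathbf E\exp(v^TX)\le\exp(b^2\|v\|_2^2/2)$ for all $v$. Talagrand's comparison theorem [20, Corollary 8.6.3] gives $\mathbf E\,N(X)\le cb\,\mathbf E\,N(Z)$ for every seminorm $N$, with an absolute constant $c$. So $X$ is $cb$-admissible.
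2. Let $\|x\|_*=\|Ax\|_2$ and $\|\mathbf E[XX^T]\|_2\le b^2$. Then $\mathbf E\|ABX\|_2\le b\|AB\|_F\le\sqrt3\,b\,\mathbf E\|ABZ\|_2$, by Hölder's inequality and $\mathbf E\|ABZ\|_2^4\le3\|AB\|_F^4$. So $X$ is $\sqrt3\,b$-admissible.

**Theorem 3.2.** *Suppose that*

1. *$f$ satisfies Assumptions 1.1.*
2. *Algorithm 1 is run with $n$ samples, and $\eta_k\equiv\widehat\lambda_{k+1}^{1/2}+n^{-\kappa}$.*
3. *$R\ge1$, $K\ge1$, $\epsilon>0$ and $0<\delta<1$ are given.*

*There is a constant $C$, depending only on $M,s,t,R,K,\epsilon,\delta$, such that with probability at least $1-1/n$ the following hold for all $0\le k\le r$.*

*(a) The error on the ball satisfies*
$$\sup_{x\in\mathcal B_R}|f(x)-f(P_kx)|\le Cn^\epsilon\,\eta_k.$$

*(b) If $s>0$, then every $K$-admissible $X$ satisfies*
$$\mathbf{Prob}_X\left[\,|f(X)-f(P_kX)|\le Cn^\epsilon\,\eta_k^\beta\,\right]\ge1-\delta.$$

*Proof.* See Section A.2. □

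In part (b) the samples are fixed, and the distribution of $X$ may depend on them. Part (b) is needed because a Gaussian point has norm about $\sqrt m$, so for large $m$ it lies outside any fixed ball.

The most transparent case is $f(x)=g(Ax)$ with an unknown matrix $A$.

**Corollary 3.3.** *Let item 1 of Assumptions 1.1 hold for $\|x\|_*=\|Ax\|_2$, where $A$ has singular values $a_j\le j^{-\alpha}$ with $\alpha>1/2$. Let $P$ project onto the span of the $n$ gradients in Algorithm 1. With probability at least $1-1/n$,*

$$\sup_{x\in\mathcal B_R}|f(x)-f(Px)|\le Cn^{-2\alpha+\epsilon},$$

*and every $X$ with $\|\mathbf E[XX^T]\|_2\le b^2$ satisfies*

$$\mathbf{Prob}_X\left[\,|f(X)-f(PX)|\le Cn^{1-2\alpha+\epsilon}\,\right]\ge1-\delta.$$

*The constant depends only on $M,\alpha,R,b,\epsilon,\delta$.*

*Proof.* Let $\mathcal W_l$ be spanned by $\min\{2^l,m\}$ dominant right singular vectors of $A$. After enlarging $M$, Assumptions 1.1 hold with $s=\alpha-\frac12$ and $t=\alpha$. Then $\kappa=2\alpha$ and $\kappa\beta=2\alpha-1$. Apply Theorem 3.2 with $k=r$. □

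**Remark 3.4.** Three features of these bounds deserve attention.

1. They involve a single computed eigenvalue. They need no eigenvalue gap, no global gradient bound, and no Poincaré inequality.
2. Random gradients do better than truncating $A$. Projection onto $n$ dominant singular vectors of $A$ can leave an error $a_{n+1}$ on $\mathcal B_1$, even for linear $f$. Corollary 3.3 doubles this exponent.
3. The condition $s>0$ in part (b) is necessary. For $f(x)=x^Tx/m$ and any projector of fixed rank, $f(Z)-f(PZ)\to1$ in probability as $m\to\infty$.

## 4. Two lower bounds.

The smallest uniform error of any response surface over $\mathsf{range}(P)$ is

$$e(f,P)\equiv\inf_h\ \sup_{x\in\mathcal B_1}|f(x)-h(Px)|.$$

### 4.1. Optimality of the exponents.

The exponent $\kappa$, and both exponents in Corollary 3.3, cannot be improved even with complete knowledge of $f$.

**Theorem 4.1.**

1. *Let $0\le s\le t\le s+\frac12$ and $\epsilon>0$. There is $c>0$ such that for every $k\ge1$, some $f$ satisfies Assumptions 1.1 with $M=1$ and has $e(f,P)\ge ck^{-\kappa-\epsilon}$ for all projectors of rank at most $k$.*
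2. *Let $\alpha>1/2$ and $m=2k$. Some $f$ as in Corollary 3.3, with $M=1$, has the following property for every projector of rank at most $k$. With probability at least $1/2$, $|f(Z)-f(PZ)|\ge m^{1-2\alpha}/6$. Moreover, there is $X$ with $\|\mathbf E[XX^T]\|_2\le1$, depending on $P$, such that every $h$ has $|f(X)-h(PX)|\ge m^{1-2\alpha}/12$ with probability at least $1/4$.*

*Proof.* See Section B.1. □

### 4.2. A threshold.

For $\alpha<1/2$ accurate subspaces still exist, since truncating $A$ gives a uniform error $O(k^{-\alpha})$. But item 2 of Assumptions 1.1 no longer holds uniformly in $m$, and these subspaces cannot be found.

**Theorem 4.2.** *Let $0<\alpha<1/2$. There is $c>0$ such that the following holds for all $n$ and $k$, in some dimension $m$. Suppose that an algorithm, possibly adaptive and randomized,*

1. *evaluates $f$ and $\nabla f$ at $n$ points of $\mathbb R^m$, and*
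2. *returns a projector $P$ of rank at most $k$.*

*Then there are a matrix $A$ with singular values $a_j\le j^{-\alpha}$, and a polynomial $f$ satisfying item 1 of Assumptions 1.1 with $\|x\|_*=\|Ax\|_2$ and $M=1$, such that $e(f,P)\ge c$ with probability at least $1/2$.*

*Proof.* See Section B.2. □

## 5. A specific problem.

We consider a class of problems modeled on [12, Section 5.3]. Let $S=[0,1]^2$, and let $\mathcal V$ be a closed subspace of $H_0^1(S)$ on which the integral does not vanish identically. For instance, $\mathcal V$ can be a finite element space. For $1\le i\le N$, let $u_i\in\mathcal V$ solve

$$\int_Se^{\phi_i(q)^Tx}\,\nabla u_i\cdot\nabla v\,dq=\int_Sv\,dq\quad\text{for all }v\in\mathcal V,\qquad\text{and set}\quad f(x)\equiv\sum_{i=1}^N\int_Su_i\,dq.$$

Each $\phi_i$ is measurable, with values in the convex hull of $\psi_i(S_0)$. Here $S_0\subset S$ is compact, and the maps $\psi_i:S_0\to\mathbb R^m$ satisfy

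$$\|\psi_i(q)\|_2\le b,\qquad\|\psi_i(q)-\psi_i(q')\|_2\le b\,\|q-q'\|_2^H,\qquad0<H\le1.\tag{5.1}$$

This covers truncated Karhunen–Loève expansions, including those computed at mesh nodes and interpolated linearly. The covariance $\exp(-\|q-q'\|_2^\gamma)$ gives $H=\gamma/2$, and rational quadratic covariances give $H=1$.

**Corollary 5.1.** *Let (5.1) hold, and let $P$ project onto the span of the $n$ gradients in Algorithm 1. With probability at least $1-1/n$,*

$$\sup_{x\in\mathcal B_R}\frac{|f(x)-f(Px)|}{f(x)}\le Cn^{-H-1/2+\epsilon},$$

*and every subgaussian $X$ with parameter $b'$ satisfies*

$$\mathbf{Prob}_X\left[\frac{|f(X)-f(PX)|}{f(X)}\le Cn^{-\frac{H(2H+1)}{2H+2}+\epsilon}\right]\ge1-\delta.$$

*The constant depends only on $b,H,N,R,b',\epsilon,\delta$, and not on $m$ or $\mathcal V$.*

*Proof.* Set $\|x\|_*\equiv\max_i\max_{q\in S_0}|\psi_i(q)^Tx|$. We verify Assumptions 1.1 for $f/f(0)$.

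*Analyticity.* At a point $x+iy$ of the tube, the coefficients have real part at least $e^{-\|x\|_*}\cos1$. The functional $v\mapsto\int_Sv$ on $\mathcal V$ has squared norm $f(0)/N$ with respect to $\|\nabla v\|_{L^2}$. By the Lax–Milgram lemma, $f$ is holomorphic and $|f(x+iy)|\le f(0)e^{\|x\|_*}/\cos1$.

*Compressibility.* Insert farthest points successively to obtain $q_1,q_2,\ldots\in S_0$, so that the first $j$ points form a $Cj^{-1/2}$-net of $S_0$. Let $\mathcal W_l$ be spanned by the $\psi_i(q_j)$ with $j\le2^l/N$. The vectors $(I-\Pi_l)\psi_i(q)$ have norm at most $C2^{-Hl/2}$. For $u\le1$ they are covered by $Cu^{-2/H}$ balls of radius $u$. Dudley's inequality [20, Section 8.1] gives

$$\mathbf E\|(I-\Pi_l)Z\|_*\le C2^{-Hl/2}\sqrt{l+1},$$

and likewise $\mathbf E\|Z\|_*\le C$. So items 2 and 3 hold for every $0<s=t<H/2$.

*Relative error.* The variational principle gives $f(x)\ge f(0)e^{-\|x\|_*}$. On $\mathcal B_R$ we have $\|x\|_*\le bR$. A $K$-admissible $X$ has $\|X\|_*\le2KM/\delta$ with probability at least $1-\delta/2$. Now apply Theorem 3.2 with $k=r$, failure probability $\delta/2$, and $s$ close to $H/2$. □

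The testing points outside the subspace in [12, Section 6.3] have uniform active and Gaussian inactive coordinates. They are subgaussian with $b'=3$, so the second bound applies to such points.

## 6. Conclusions.

For functions that satisfy Assumptions 1.1, a random scaling of the sampling points makes active subspaces uniformly accurate on balls. The exponent is optimal, and the constant does not depend on $m$. If the parameters are compressible, the same subspace serves all subgaussian input distributions.

Our constants grow very rapidly as $\epsilon\to0$, so the bounds identify exponents and not practical sample sizes. We have not run numerical experiments. We also bound only the first term in (2.1), and not the cost of interpolation over the subspace. The case $\alpha=1/2$ remains open, as does the best exponent at random points for general seminorms.

## Appendix A. Auxiliary results and proof of Theorem 3.2.

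Section A.1 contains four lemmas, which are combined in Section A.2.

### A.1. Auxiliary results.

A function that is small at most sampling points is small on the whole ball (Lemma A.1). The gradients lie near a low-dimensional subspace (Lemma A.2). Therefore a directional derivative that is small at the samples is small at most sampling points (Lemma A.3). Finally, accuracy on balls extends to random points (Lemma A.4).

We use three standard facts. Here $N$ is a seminorm, and $\sigma_N\equiv\max_{\|v\|_2=1}N(v)$.

- **(G1)** If $\|B\|_2\le1$, then $\mathbf E\,N(BZ)\le\mathbf E\,N(Z)$. This is Jensen's inequality, since $Z$ is distributed as $BZ$ plus an independent centered Gaussian vector.
- **(G2)** $\mathbf{Prob}[N(Z)>\mathbf E\,N(Z)+u\sigma_N]\le e^{-u^2/2}$ for $u>0$. This is Gaussian concentration.
- **(G3)** A real polynomial $p$ of degree at most $D$ satisfies $\mathbf E\,p(Z)^4\le9^D(\mathbf E\,p(Z)^2)^2$ [14, Chapter 5]. By the Paley–Zygmund inequality, $|p(Z)|\ge\frac12(\mathbf E\,p(Z)^2)^{1/2}$ with probability at least $\frac9{16}9^{-D}$.

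Applying (G1) to a projector of rank one shows that $\mathbf E\|Z\|_*\le M$ implies

$$\|v\|_*\le2M\|v\|_2.\tag{A.1}$$

Under Assumptions 1.1, Cauchy's estimate along a real direction $v$ gives

$$|\partial_vf(x+iy)|\le4M\|v\|_*\,e^{\|x\|_*}\le8M^2\|v\|_2\,e^{\|x\|_*}\qquad\text{for }\|y\|_*<\tfrac12.\tag{A.2}$$

Let $\gamma_\tau$ be the distribution of $\tau Z$, so that $\mu\equiv\int_0^1\gamma_\tau\,d\tau$ is the sampling distribution.

The first lemma is an inequality of Remez type. The dimension-free inequalities in [1, 16] compare the measures of level sets. We need the value at a single point, and reach it by extrapolating in $\tau$.

**Lemma A.1.** *Suppose that*

1. *$\|\cdot\|_*$ is a seminorm with $\mathbf E\|Z\|_*\le M$, where $M\ge1$.*
2. *$F$ is real on $\mathbb R^m$ and holomorphic for $\|y\|_*<\frac12$, where $|F(x+iy)|\le e^{\|x\|_*}$.*
3. *$R\ge1$, $0<\epsilon<1$, $b>0$, and $\theta\ge n^{-b}$.*
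4. *The set $\Omega\equiv\{x:\|x\|_*\le3MR,\ |F(x)|>\theta\}$ has $\mu(\Omega)\le n^{-\epsilon}$.*

*If $n\ge n_0(M,R,\epsilon,b)$, then $|F(x)|\le n^\epsilon\theta$ for all $x\in\mathcal B_R$.*

*Proof.* Fix $x\in\mathcal B_R$ and set

$$D=\left\lceil\frac\epsilon6\ln n\right\rceil,\qquad\sigma=\frac R{\sqrt D},\qquad a=\frac14e^{-6(b+1)/\epsilon},\qquad\varrho=\frac a{26MR}.$$

For large $n$ we have $2\sigma\le1$ and $D\ge\varrho^{-2}$.

*Few directions are long.* As in the Dvoretzky–Rogers argument, choose orthonormal vectors $v_1,\ldots,v_J$ with $\|v_j\|_*>\varrho$ for as long as possible. Let $\Pi$ project onto their span. Then $\|v\|_*\le\varrho\|v\|_2$ whenever $\Pi v=0$. By (G1), and by averaging over the signs of the $v_j^TZ$,

$$M\ge\mathbf E\|\Pi Z\|_*\ge\varrho\,\mathbf E\max_{j\le J}|v_j^TZ|.$$

The last expectation tends to infinity with $J$. So $J$ is bounded in terms of $M/\varrho$.

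*A Gaussian cloud around $x$.* Set $B=\varrho\Pi+(I-\Pi)$. Then $\mathbf E\|BZ\|_*\le M$ and $\|Bv\|_*\le3M\varrho\|v\|_2$. By (G2), with probability at least $1-e^{-8D}$,

$$\|\tau BZ\|_*\le2\sigma\,(M+12M\varrho\sqrt D)\le a\qquad\text{for }0\le\tau\le2\sigma.\tag{A.3}$$

*Taylor approximation.* Let $p(\zeta)$ be the Taylor polynomial of degree $D$ of $F(x+\zeta)$. If $\zeta$ is real with $\|\zeta\|_*\le a$, then $w\mapsto F(x+w\zeta)$ is holomorphic and bounded by $e^{3MR}$ for $|w|\le1/(4a)$. Cauchy's estimates give, for large $n$,

$$|F(x+\zeta)-p(\zeta)|\le e^{3MR}(4a)^D\le e^{3MR}n^{-b-1}\le\theta.\tag{A.4}$$

Also $\|x+\zeta\|_*\le3MR$, by (A.1).

*Choice of scales.* Divide $[\sigma,2\sigma]$ into equal intervals $I_0,\ldots,I_{2D}$. Since $\int_0^1\gamma_\tau(\Omega)\,d\tau\le n^{-\epsilon}$, each $I_{2j}$ contains a point $\tau_j$ with

$$\gamma_{\tau_j}(\Omega)\le(2D+1)\,n^{-\epsilon}/\sigma,\qquad0\le j\le D.$$

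*Change of measure.* For $0<c\le1$, the density of $\mathcal N(u,c^2)$ with respect to $\mathcal N(0,1)$ has second moment

$$\frac{\exp(u^2/(2-c^2))}{c\sqrt{2-c^2}}\le\frac{e^{u^2}}c.$$

Multiply over an eigenbasis of $B$. For $\tau\ge\sigma$, the density of $x+\tau BZ$ with respect to $\gamma_\tau$ then has second moment at most $\varrho^{-J}e^{R^2/\tau^2}\le\varrho^{-J}e^D$. The Cauchy–Schwarz inequality yields

$$\mathbf{Prob}[x+\tau_jBZ\in\Omega]^2\le\varrho^{-J}e^D\,(2D+1)\,n^{-\epsilon}/\sigma\le\tfrac1{16}\,81^{-D}.$$

The last step holds for large $n$ because $\ln(81e)<6$.

With (A.3) and (A.4), it follows that $|p(\tau_jBZ)|>2\theta$ has probability at most $\frac149^{-D}+e^{-8D}<\frac9{16}9^{-D}$. So (G3) forces $\mathbf E\,p(\tau_jBZ)^2\le16\theta^2$.

*Extrapolation.* The polynomial $g(\tau)\equiv\mathbf E\,p(\tau BZ)$ has degree at most $D$, with $g(0)=F(x)$ and $|g(\tau_j)|\le4\theta$. The nodes satisfy $\tau_j\le2\sigma$ and $|\tau_i-\tau_j|\ge|i-j|\,\sigma/(2D+1)$. Lagrange's formula gives

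$$|F(x)|\le4\theta\sum_{j=0}^D\frac{(4D+2)^D}{j!\,(D-j)!}\le4\theta\,(12e)^D\le n^\epsilon\theta$$

for large $n$, because $\ln(12e)<6$. □

Cohen and DeVore [4] showed that holomorphic maps preserve algebraic decay of Kolmogorov widths, up to a loss of one power and an arbitrarily small amount. We use their localization, but expand in dyadic blocks as one does for sparse grids. This avoids the loss of the full power.

**Lemma A.2.** *Let Assumptions 1.1 hold, and let $\epsilon>0$. There is a seminorm $\|\cdot\|_\#\ge\|\cdot\|_*$ with $\mathbf E\|Z\|_\#\le M_1$ that has the following property. For every $R_1\ge1$ and integer $j\ge1$, there is a subspace $\mathcal U$ with $\dim\mathcal U\le j$ and*

$$\operatorname{dist}(\nabla f(x),\mathcal U)\le C_1\,j^{-s-t+\epsilon}\qquad\text{whenever }\|x\|_\#\le R_1.$$

*Here $M_1\ge1$ depends only on $M,s,\epsilon$, and $C_1$ depends in addition on $t$ and $R_1$.*

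*Proof.* If $s=0$, take $\|\cdot\|_\#=\|\cdot\|_*$ and $\mathcal U=\mathcal W_{\lfloor\log_2j\rfloor}$, and apply (A.2) to unit vectors $v\perp\mathcal U$.

If $s>0$, fix $\max\{0,s-\epsilon/2\}<s_2<s_1<s$ and define

$$\|x\|_\#\equiv\|x\|_*+\sum_{l\ge0}2^{s_1l}\|(I-\Pi_l)x\|_*.$$

Items 2 and 3 of Assumptions 1.1 bound $\mathbf E\|Z\|_\#$. Let $\|x\|_\#\le R_1$ and $x_l\equiv(\Pi_l-\Pi_{l-1})x$. Then $\|\Pi_lx\|_*\le R_1$ and $\|x_l\|_*\le R_12^{-s_1(l-1)}$.

*Localization.* Choose $l_0\ge1$ with $2^{s_1}R_1\sum_{l>l_0}2^{-(s_1-s_2)l}\le\frac18$. The set $\{c\in\mathcal W_{l_0}:\|c\|_*\le R_1\}$ contains a net $\mathcal C$ of radius $2^{-s_2l_0}/8$ in $\|\cdot\|_*$, with at most $(1+16R_12^{s_2l_0})^{2^{l_0}}$ points. Let $c\in\mathcal C$ be closest to $\Pi_{l_0}x$ in $\|\cdot\|_*$, and set

$$x(w)\equiv c+w^{l_0}(\Pi_{l_0}x-c)+\sum_{l>l_0}w^lx_l.$$

Then $x(1)=x$. For complex $|w|\le2^{s_2}$, the real and imaginary parts of $x(w)-c$ have seminorm at most $\frac14$.

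*Truncation.* Let $g_L$ be the value at $w=1$ of the Taylor polynomial of degree $L$ of $w\mapsto\nabla f(x(w))$. By (A.2) and Cauchy's estimates,

$$|v^T(\nabla f(x)-g_L)|\le C\,2^{-s_2L}\|v\|_*\qquad\text{for all }v\in\mathbb R^m.\tag{A.5}$$

*Dimension count.* By the chain rule, $g_L$ is a linear combination of vectors

$$\partial_{v_1}\cdots\partial_{v_d}\nabla f(c),\qquad c\in\mathcal C,\quad d\ge0,\quad v_i\in\mathcal W_{l_i},\quad l_i\ge1,\quad l_1+\cdots+l_d\le L.$$

Let $\mathcal U$ be the span of all these vectors and of $\mathcal W_L$. It does not depend on $x$. Each choice of $c$ and of the multiset $\{l_i\}$ contributes at most $\prod_i2^{l_i}\le2^L$ dimensions. An integer $i$ has at most $e^{3\sqrt i}$ partitions. Hence $\dim\mathcal U\le C2^Le^{4\sqrt L}$.

A unit vector $v\perp\mathcal U$ has $v^Tg_L=0$ and $\|v\|_*\le2M2^{-tL}$. So (A.5) implies $\operatorname{dist}(\nabla f(x),\mathcal U)\le C2^{-(s_2+t)L}$. Take the largest $L$ for which the bound on the dimension is at most $j$. If there is none, then $j$ is bounded, and $\mathcal U=\{0\}$ suffices by (A.2). □

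The next lemma combines symmetrization by a second sample with the outlier removal of Dunagan and Vempala [7]. It uses the following bound [19, Theorem 4.6.1]. If the $A_i$ are symmetric of order $d$, and the $\varepsilon_i$ are independent random signs, then

$$\mathbf{Prob}\Big[\lambda_{\max}\Big(\sum_i\varepsilon_iA_i\Big)\ge u\Big]\le d\,\exp\left(\frac{-u^2}{2\,\|\sum_iA_i^2\|_2}\right).\tag{A.6}$$

**Lemma A.3.** *Suppose that*

1. *$Y,Y_1,\ldots,Y_n$ are independent, identically distributed vectors with $\|Y\|_2\le b$.*
2. *$\operatorname{dist}(Y,\mathcal U)\le\xi$ for a fixed subspace with $\dim\mathcal U\le j$, where $\xi>0$ and $j\ge1$.*
3. *$q\ge16\,\Delta\ln(4n^2)$, where $\Delta\equiv j\ln(1+2jb^2/\xi^2)+2j$.*

*Then, with probability at least $1-1/n$, every unit vector $v$ satisfies*

$$\mathbf{Prob}_Y\left[(v^TY)^2>T(v)\right]\le\frac{4q}n,\qquad\text{where}\quad T(v)\equiv\frac1q\Big(3\sum_{i=1}^n(v^TY_i)^2+\frac{n\xi^2}j\Big).$$

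*Proof.* Set $\lambda=n\xi^2/j$ and $\omega=1/(16\ln(4n^2))$.

*Second sample.* Draw further independent copies $Y_1',\ldots,Y_n'$. Let $\mathcal E$ be the event that some unit $v$ has $(v^TY_i')^2>T(v)$ for at least $2q$ indices $i$. Suppose that the conclusion fails for some $v$. The inequalities involved are strict, so $v$ can be taken from a fixed countable dense set. Given the first sample, the number of such indices is binomial with mean above $4q\ge8$. By Chebyshev's inequality, $\mathcal E$ then has conditional probability at least $1/2$. It suffices to prove $\mathbf{Prob}[\mathcal E]\le1/(2n)$.

Swapping $Y_i$ and $Y_i'$ according to independent random signs preserves the joint distribution. So we fix the $2n$ vectors and bound the probability over the swaps.

*Outlier removal.* Let $S$ be the sum of the $2n$ outer products. Its $j$ largest eigenvalues are at most $2nb^2$, and the others sum to at most $2n\xi^2$. Hence $\ln\det(I+S/\lambda)\le\Delta$.

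While some remaining vector $y$ has $y^T(S+\lambda I)^{-1}y>\omega$, remove it and subtract $yy^T$ from $S$. Each removal multiplies the determinant by at most $1-\omega$, and the determinant stays at least one. So at most $\Delta/\omega\le q$ vectors are removed. This step is carried out before the swaps.

*Concentration.* With the final $S$, set $A_i=(S+\lambda I)^{-1/2}Y_iY_i^T(S+\lambda I)^{-1/2}$ if $Y_i$ remains, and $A_i=0$ otherwise. Define $A_i'$ likewise. In the Löwner order,

$$\sum_i(A_i'-A_i)^2\preceq2\omega\sum_i(A_i+A_i')\preceq2\omega I.$$

These matrices act on a space of dimension at most $2n$. Apply (A.6) with $u=1/2$. Except with probability $2ne^{-1/(16\omega)}=1/(2n)$,

$$S_2-S_1\preceq\tfrac12(S_1+S_2+\lambda I),$$

where $S_1$ and $S_2$ sum the remaining outer products of the first and second sample after the swaps. Thus $v^TS_2v\le3v^TS_1v+\lambda\le qT(v)$ for every unit $v$. Fewer than $q$ remaining vectors of the second sample can exceed $T(v)$, and at most $q$ were removed. So $\mathcal E$ does not occur. □

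The last lemma holds for any projector.

**Lemma A.4.** *Let Assumptions 1.1 hold with $s>0$, and let $0<\beta'<\beta$, $K\ge1$ and $0<\delta<1$. There are $R$ and $C$, depending only on $M,s,\beta',K,\delta$, such that every projector $P$ and every $K$-admissible $X$ satisfy*

$$\mathbf{Prob}\left[\,|f(X)-f(PX)|\le C\theta^{\beta'}\right]\ge1-\delta,\qquad\text{where}\quad\theta\equiv\sup_{x\in\mathcal B_R}|f(x)-f(Px)|.$$

*Proof.* Set $\Phi(z)\equiv f(z)-f(Pz)$. Choose $0<\epsilon<\min\{1,s/2\}$ with $(1-\epsilon)(s-2\epsilon)/(s+\frac12)\ge\beta'$.

*Invariant subspaces.* The spaces $\mathcal W_l+P\mathcal W_l$ are nested, invariant under $P$, and of dimension at most $2^{l+1}$. Their projectors $\Pi_l'$ therefore commute with $P$. Set $B_0=\Pi_0'$, $B_l=\Pi_l'-\Pi_{l-1}'$, and $X_l=B_lX$.

For $l\ge1$, both $B_l$ and $PB_l$ are projectors whose ranges are orthogonal to $\mathcal W_{l-1}$. Admissibility and (G1) bound $\mathbf E\|X_l\|_*$ and $\mathbf E\|PX_l\|_*$ by $KM2^{-s(l-1)}$. Also $\mathbf E\|X_l\|_2\le K2^{(l+1)/2}$. By Markov's inequality there is a constant $R_1$ such that, with probability at least $1-\delta$,

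$$\sum_{l\ge0}2^{-(1/2+\epsilon)l}\|X_l\|_2+\sum_{l\ge1}2^{(s-\epsilon)l}\big(\|X_l\|_*+\|PX_l\|_*\big)\le R_1.$$

We work on this event.

*A complex curve through $X$.* Set $\omega=\epsilon/(6M)$, and choose $l_0$ with $R_12^{-\epsilon l_0}\le\omega$. Define

$$x(w)\equiv\Pi_{l_0}'X+\zeta(w),\qquad\zeta(w)\equiv\sum_{l>l_0}w^lX_l,$$

so that $x(1)=X$. Take $R=R_12^{(1/2+\epsilon)l_0}+2$ and $C_0=2Me^{2MR}$. Then $\|\Pi_{l_0}'X\|_2\le R-2$ and $\theta\le C_0$.

*Outer circle.* For $|w|\le r_1\equiv2^{s-2\epsilon}$, the real and imaginary parts of $\zeta(w)$ and $P\zeta(w)$ have seminorm at most $\omega$. So $\Phi(x(w))$ is holomorphic on this disc and bounded by $C_0$.

*Inner circle.* For $|w|=r_0\equiv2^{-1/2-2\epsilon}$, write $x(w)=a+iy$. Then $\|a\|_2\le R-1$ and $\|y\|_2\le\omega$. By (A.1), the function $u\mapsto\Phi(a+uy/(4M\omega))$ is holomorphic and bounded by $C_0$ for $|u|\le1$. It is bounded by $\theta$ on $[-1,1]$.

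In the upper half disc, the semicircle has harmonic measure $\frac4\pi\arctan(4M\omega)\le\epsilon$ at the point $4M\omega i$. The two-constants theorem [18, Section 4.3] gives $|\Phi(x(w))|\le C_0(\theta/C_0)^{1-\epsilon}$.

*Interpolation.* We have $r_0<1<r_1$ and $\ln r_1/\ln(r_1/r_0)=(s-2\epsilon)/(s+\frac12)$. Hadamard's three-circle theorem gives $|\Phi(X)|\le C_0(\theta/C_0)^{\beta'}$. □

### A.2. Proof of Theorem 3.2.

Choose $0<\epsilon_1<\frac14$ with $(2\kappa+3)\epsilon_1\le\epsilon/2$. If $s>0$, also choose $0<\beta'<\beta$ with $\kappa(\beta-\beta')\le\epsilon/2$, and enlarge $R$ to at least the radius in Lemma A.4.

*Gradients near a subspace.* Take $\|\cdot\|_\#$ and $M_1$ from Lemma A.2, with $\epsilon_1$ in place of $\epsilon$. Set

$$\mathcal K=\{x:\|x\|_\#\le3M_1R\},\qquad j=\lceil n^{1-2\epsilon_1}\rceil,\qquad\xi=C_1j^{-s-t+\epsilon_1}.$$

Let $Y_i=\nabla f(\tau_iZ_i)$ if $\tau_iZ_i\in\mathcal K$, and $Y_i=0$ otherwise. By (A.2) these vectors are bounded by a constant. By Lemma A.2 they lie within $\xi$ of a fixed subspace of dimension at most $j$.

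*Most sampling points.* Lemma A.3 applies with $q=n^{1-\epsilon_1}/4$ for large $n$, since its lower bound on $q$ is $O(j\ln^2n)$. We have

$$\sum_i(v^TY_i)^2\le n\,v^T\widehat Ev,\qquad\xi^2/j\le C_1^2\,n^{-2\kappa+(4\kappa+2)\epsilon_1}.$$

So there is a constant $C_2\ge8M^2$ such that, with probability at least $1-1/n$, every unit $v$ satisfies

$$\mu\big(\mathcal K\cap\{|\partial_vf|>\theta(v)\}\big)\le n^{-\epsilon_1},\qquad\theta(v)\equiv C_2\,n^{(2\kappa+2)\epsilon_1}\big((v^T\widehat Ev)^{1/2}+n^{-\kappa}\big).$$

*All points of the ball.* By (A.2) and $\|\cdot\|_\#\ge\|\cdot\|_*$, Lemma A.1 applies to $F=\partial_vf/(8M^2)$. We use it with the seminorm $\|\cdot\|_\#$, the constant $M_1$, the threshold $\theta(v)/(8M^2)$, and $b=\kappa$. For large $n$ it gives

$$\sup_{x\in\mathcal B_R}|\partial_vf(x)|\le n^{\epsilon_1}\theta(v)\le Cn^{\epsilon/2}\big((v^T\widehat Ev)^{1/2}+n^{-\kappa}\big).\tag{A.7}$$

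The bound that defines "large $n$" depends only on the parameters listed in the theorem. For smaller $n$, the outer inequality in (A.7) follows from (A.2) after enlarging $C$.

*Part (a).* A unit vector with $P_kv=0$ has $v^T\widehat Ev\le\widehat\lambda_{k+1}$. For $x\in\mathcal B_R$, the segment from $P_kx$ to $x$ lies in $\mathcal B_R$, has length at most $R$, and has such a direction. Integrating (A.7) along it gives

$$|f(x)-f(P_kx)|\le CRn^{\epsilon/2}\eta_k.$$

*Part (b).* Lemma A.4 now gives $|f(X)-f(P_kX)|\le Cn^{\epsilon/2}\eta_k^{\beta'}$ with probability at least $1-\delta$. Since $\eta_k\ge n^{-\kappa}$, we have $\eta_k^{\beta'}\le n^{\epsilon/2}\eta_k^\beta$. □

## Appendix B. Proofs of the lower bounds.

For a tensor $T$ of order $d$ on $\mathbb R^p$, let $\|T\|_{\rm op}$ be the maximum of $|T[y_1,\ldots,y_d]|$ over real unit vectors. If $T$ has independent standard Gaussian entries, a union bound over $1/(2d)$-nets gives $\mathbf E\|T\|_{\rm op}\le C_d\sqrt p$. The coordinate tensors are $e_\nu=e_{\nu_1}\otimes\cdots\otimes e_{\nu_d}$.

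Suppose that $f$ is multilinear in $d$ blocks of $x$, and is bounded for real $x$ by the product of the seminorms of the blocks. Suppose also that no block has a larger seminorm than $x$. Expanding in real and imaginary parts gives, on the tube,

$$|f(x+iy)|\le(\|x\|_*+1)^d\le e\,d!\,e^{\|x\|_*}.\tag{B.1}$$

### B.1. Proof of Theorem 4.1.

*Construction for item 1.* Fix an integer $d\ge1/(2\epsilon)$. Let $p$ be the smallest integer with $j\equiv p^d\ge2k$, so that $j\le2^{d+1}k$. Write $x=(T,y)$, where $T$ is a tensor of order $d$ on $\mathbb R^p$ and $y=(y_1,\ldots,y_d)\in\mathbb R^{dp}$. Then $m=j+dp$. Set

$$\|x\|_*=j^{-t}p^{-1/2}\|T\|_{\rm op}+p^{-s-1/2}\|y\|_2,\qquad f(x)=j^{-\kappa}p^{-1/2}\,T[y_1,\ldots,y_d].$$

Since $j^{-\kappa}=j^{-t}(p^{-s-1/2})^d$, (B.1) applies with $d+1$ blocks.

*Compressibility.* We have $\mathbf E\|Z\|_*\le Cp^{-s}$ and $\|x\|_*\le2p^{-t}\|x\|_2$. On the $T$-coordinates alone, the corresponding bounds are $Cj^{-t}$ and $j^{-t}\|x\|_2$. Let $\mathcal W_l$ be $\{0\}$ for $2^l<dp$, the span of the $y$-coordinates for $dp\le2^l<m$, and $\mathbb R^m$ otherwise. After multiplying the seminorm and $f$ by small constants independent of $k$, Assumptions 1.1 hold with $M=1$.

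*Error.* The tensors $T$ with $P(T,0)=0$ form a space of dimension at least $j/2$. Its projector $Q$ has trace at least $j/2$, so $\langle Qe_\nu,e_\nu\rangle\ge1/2$ for some $\nu$. The points

$$x_\pm=(\pm Qe_\nu,\,e_{\nu_1},\ldots,e_{\nu_d})/\sqrt{d+1}$$

lie in $\mathcal B_1$ and satisfy $Px_+=Px_-$. Hence

$$2\,e(f,P)\ge f(x_+)-f(x_-)\ge c\,j^{-\kappa-1/(2d)}\ge c'k^{-\kappa-\epsilon}.$$

*Item 2.* Take $A=m^{-\alpha}I$ and $f(x)=m^{-2\alpha}x^Tx$. On the tube, $|f(x+iy)|\le\|x\|_*^2+1\le e^{\|x\|_*}$. The difference $f(Z)-f(PZ)$ is $m^{-2\alpha}$ times a chi-squared variable with at least $k$ degrees of freedom, whose median is at least $k/3$. This proves the first claim.

For the second, let $X$ equal $0$ or $(I-P)Z$, each with probability $1/2$. Then $PX=0$. If $|h(0)|\ge m^{1-2\alpha}/12$, the error is this large whenever $X=0$. Otherwise it is this large whenever $f(X)\ge m^{1-2\alpha}/6$, which has probability at least $1/4$. □

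### B.2. Proof of Theorem 4.2.

We hide one monomial in a random polynomial. Fix an integer $d>2/(1-2\alpha)$, let $m=dp$ with $p$ large, and write $x=(y_1,\ldots,y_d)$.

*Construction.* Let $\nu$ be uniform in $\{1,\ldots,p\}^d$, and let $T$ be an independent standard Gaussian tensor. Set

$$f(x)=c_0\,(e_\nu+\sigma T)[y_1,\ldots,y_d],\qquad\sigma=p^{-\alpha d-1/2}.$$

Let $A$ be diagonal, with entry $d^{-\alpha}$ at the $d$ coordinates selected by $\nu$, and $m^{-\alpha}$ elsewhere. Then $a_j\le j^{-\alpha}$.

With probability at least $9/10$,

$$\sigma\|T\|_{\rm op}\le10\,C_d\,p^{-\alpha d}.\tag{B.2}$$

In that case $|f|$ is at most $c_0d^{\alpha d}(1+10C_d)$ times the product of the seminorms of the blocks. By (B.1), a small $c_0$ depending only on $\alpha$ and $d$ ensures item 1 of Assumptions 1.1 with $M=1$.

*The evaluations reveal almost nothing about $\nu$.* Each evaluation returns $m+1$ linear functionals of $e_\nu+\sigma T$, whose coefficients depend only on the evaluation point. Orthonormalize these functionals in order, and replace redundant ones by new ones. The algorithm then sees inner products with $N=n(m+1)$ adaptively chosen orthonormal tensors $U_1,\ldots,U_N$. Here $N\le p^d$ for large $p$. Given $\nu$ and the earlier answers, the $i$th answer has distribution $\mathcal N(\langle U_i,e_\nu\rangle,\sigma^2)$.

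Compare this with the null experiment in which $e_\nu$ is omitted. There the $U_i$ and $P$ are independent of $\nu$. By the chain rule, the Kullback–Leibler divergence $\mathrm{KL}(\text{null}\,\|\,\text{true})$ between the joint distributions of $\nu$, the algorithm's random choices and the answers is

$$\frac1{2\sigma^2}\,\mathbf E_{\rm null}\sum_{i=1}^N\langle U_i,e_\nu\rangle^2=\frac N{2\sigma^2p^d}=O\big(n\,p^{\,2-(1-2\alpha)d}\big).$$

This tends to zero as $p\to\infty$, uniformly over algorithms.

*The subspace misses the monomial.* Let $u=(e_{\nu_1},\ldots,e_{\nu_d})/\sqrt d$. In the null experiment, $\mathbf E\|Pu\|_2^2\le k/p$. By the inequalities of Markov and Pinsker, for large $p$ the true experiment has $\|Pu\|_2\le1/(2\sqrt d)$ with probability at least $3/4$.

Suppose that this bound and (B.2) both hold. The point $x=u-Pu$ lies in $\mathcal B_1$ and has $Px=0$. Its selected coordinates are at least $1/(2\sqrt d)$. Since $f(0)=0$, for large $p$,

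$$2\,e(f,P)\ge f(x)\ge c_0\big((2\sqrt d)^{-d}-10\,C_d\,p^{-\alpha d}\big)\ge\tfrac12c_0(2\sqrt d)^{-d}.$$

The two events hold together with probability above $1/2$. By averaging, there is a fixed pair $(\nu,T)$ satisfying (B.2) for which this error bound holds with probability at least $1/2$ over the algorithm's random choices. □

## REFERENCES

[1] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001), pp. 233–248.

[2] J. Charrier, *Strong and weak error estimates for elliptic partial differential equations with random coefficients*, SIAM J. Numer. Anal., 50 (2012), pp. 216–246.

[3] A. Cohen, W. Dahmen, R. DeVore, and J. Nichols, *Reduced basis greedy selection using random training sets*, ESAIM Math. Model. Numer. Anal., 54 (2020), pp. 1509–1524.

[4] A. Cohen and R. DeVore, *Kolmogorov widths under holomorphic mappings*, IMA J. Numer. Anal., 36 (2016), pp. 1–12.

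[5] P. G. Constantine, E. Dow, and Q. Wang, *Active subspace methods in theory and practice: Applications to kriging surfaces*, SIAM J. Sci. Comput., 36 (2014), pp. A1500–A1524.

[6] P. G. Constantine and D. Gleich, *Computing active subspaces with Monte Carlo*, arXiv:1408.0545.

[7] J. Dunagan and S. Vempala, *Optimal outlier removal in high-dimensional spaces*, J. Comput. System Sci., 68 (2004), pp. 335–373.

[8] M. Fornasier, K. Schnass, and J. Vybíral, *Learning functions of few arbitrary linear parameters in high dimensions*, Found. Comput. Math., 12 (2012), pp. 229–262.

[9] N. Halko, P. G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

[10] A. Hinrichs, D. Krieg, E. Novak, J. Prochno, and M. Ullrich, *Random sections of ellipsoids and the power of random information*, Trans. Amer. Math. Soc., 374 (2021), pp. 8691–8713.

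[11] J. M. Hokanson and P. G. Constantine, *A Lipschitz matrix for parameter reduction in computational science*, SIAM J. Sci. Comput., 43 (2021), pp. A1858–A1880.

[12] J. T. Holodnak, I. C. F. Ipsen, and R. C. Smith, *Accuracy of response surfaces over active subspaces computed with random sampling*, preprint.

[13] J. T. Holodnak, I. C. F. Ipsen, and R. C. Smith, *A probabilistic subspace bound with application to active subspaces*, arXiv:1801.00682.

[14] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge, 1997.

[15] R. Lam, O. Zahm, Y. Marzouk, and K. Willcox, *Multifidelity dimension reduction via active subspaces*, arXiv:1809.05567.

[16] F. Nazarov, M. Sodin, and A. Volberg, *Local dimension-free estimates for volumes of sublevel sets of analytic functions*, Israel J. Math., 133 (2003), pp. 269–283.

[17] M. T. Parente, J. Wallin, and B. Wohlmuth, *Generalized bounds for active subspaces*, arXiv:1910.01399.

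[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[19] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., 8 (2015), pp. 1–230.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[21] O. Zahm, P. G. Constantine, C. Prieur, and Y. M. Marzouk, *Gradient-based dimension reduction of multivariate vector-valued functions*, SIAM J. Sci. Comput., 42 (2020), pp. A534–A558.
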